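\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title[A rejection-free sampler for MED]{A Rejection-Free Sampler for the Multivariate Expectile-Based Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power \cite{power} proved that the multivariate expectile-based distribution can be sampled exactly with acceptance probability at least $1-e^{-1}$, whatever the dimension and the asymmetry. We give a simpler proof, with $1-e^{-1}$ improved to $1$. After completing a square, one sees that the slices of the density along its axis of symmetry are rescaled and shifted Gaussian slices. Moving them into place gives a closed formula for an exact draw, in terms of one Gaussian vector and one exponential variable. The argument needs no polar coordinates, log-concavity or envelope. Measuring slices also gives a short, self-contained proof of the theorem for Power's own procedure.
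\end{abstract}

\maketitle

\section{The sampling problem}

The multivariate expectile-based distribution $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$ of Arbel et al.\ \cite{arbel} lives on $\mathbb{R}^{d}$, $d\geq2$. Its parameters are a location $\mu\in\mathbb{R}^{d}$, a symmetric positive-definite matrix $\Sigma$, a direction $\nu$ with $\nu^{\top}\Sigma^{-1}\nu=1$, and an asymmetry $\rho\in[0,1)$. Fix a factorisation $\Sigma=AA^{\top}$, so that $v=A^{-1}\nu$ is a unit vector. The distribution is then the law of $X=\mu+AY$, where $Y$ has density
\begin{equation}\label{eq:f}
f(y)=\frac{C_{d}(\rho)}{(2\pi)^{d/2}}\exp\left(-\frac{\|y\|^{2}+\rho\|y\|\langle v,y\rangle}{2}\right)
\end{equation}
and $C_{d}(\rho)$ is the normalising constant. The task is to draw from $f$ exactly, with an efficiency that does not deteriorate with $d$ or $\rho$.

\section{The known samplers}

The sampler of \cite{arbel} rejects from a Gaussian proposal, and its acceptance probability $(1-\rho)^{d/2}/C_{d}(\rho)$ tends to zero as $\rho\uparrow1$. Power \cite{power} obtained the uniform bound $1-e^{-1}$ in three stages. A polar decomposition isolates one angular variable, a hyperbolic substitution makes that variable log-concave, and an envelope theorem of Devroye \cite{devroye} supplies the bound.

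Sablica and Hornik \cite{sh} have since shown how to draw from the Poisson kernel on the sphere without rejection, by choosing an endpoint of a random chord as in Malmheden's theorem \cite{malmheden}. They do not discuss the MED, but their method applies to it: the direction $Y/\|Y\|$ has density proportional to $(1+\rho\langle v,\cdot\rangle)^{-d/2}$, which is a Poisson kernel. A rejection-free sampler can therefore be assembled from \cite{power} and \cite{sh}. Its proof passes through the polar decomposition, the conditional Gamma law of the squared radius, the solid-angle density and the intersecting-chords identity.

Sections~\ref{sec:square} and~\ref{sec:direct} avoid all of these steps by staying in Cartesian coordinates, and they contain the whole proof that uniformly efficient exact sampling is possible. Section~\ref{sec:power} is independent of them. It proves the main theorem of \cite{power} for the particular procedure given there. None of the proofs relies on a cited result.

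\section{A completed square}\label{sec:square}

Set
\[
c=\sqrt{1-\rho^{2}},\qquad a=\sqrt{\frac{1+c}{2}},\qquad b=\sqrt{\frac{1-c}{2}},
\]
so that $a>b\geq0$, $a^{2}+b^{2}=1$, $a^{2}-b^{2}=c$ and $2ab=\rho$. Write $y=w+zv$ with $w\in v^{\perp}$ and $z\in\mathbb{R}$, and let $F_{w}(z)=az+b\sqrt{z^{2}+\|w\|^{2}}$.

\begin{prop}\label{prop:square}
We have
\begin{equation}\label{eq:square}
\|y\|^{2}+\rho\|y\|\langle v,y\rangle=a^{2}\|w\|^{2}+F_{w}(z)^{2}.
\end{equation}
Moreover, $F_{w}$ is an increasing bijection of $\mathbb{R}$, with inverse
\begin{equation}\label{eq:inverse}
F_{w}^{-1}(s)=\frac{as-b\sqrt{s^{2}+c\|w\|^{2}}}{c}.
\end{equation}
\end{prop}

\begin{proof}
Put $r=\|y\|$ and $s=F_{w}(z)=az+br$. As $\|w\|^{2}=r^{2}-z^{2}$, expanding the squares gives
\[
a^{2}\|w\|^{2}+s^{2}=r^{2}+\rho rz,\qquad s^{2}+c\|w\|^{2}=(ar+bz)^{2}.
\]
The first identity is \eqref{eq:square}. Since $ar+bz\geq0$ and $cz=as-b(ar+bz)$, the second gives \eqref{eq:inverse}. The map $F_{w}$ is an increasing bijection because it is the sum of $az$ and a $b$-Lipschitz function, with $b<a$.
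\end{proof}

The square root in \eqref{eq:inverse} is even in $s$. Thus the slice $\{z:|F_{w}(z)|<s\}$ is the Gaussian slice $(-s,s)$, stretched by the constant factor $a/c$ and then shifted.

\section{Exact sampling without rejection}\label{sec:direct}

The following procedure carries out this stretch and shift.
\begin{enumerate}
\item Draw $G\sim\mathcal{N}(0,I_{d})$ and $E\sim\mathsf{Exp}(1)$ independently.
\item Set $Z=\langle v,G\rangle$ and $W=(G-Zv)/a$.
\item Return $X=\mu+AY$, where
\[
Y=W+\frac{aZ-b\sqrt{Z^{2}+2E+c\|W\|^{2}}}{c}\,v.
\]
\end{enumerate}

\begin{thm}\label{thm:direct}
For all $d\geq2$ and $0\leq\rho<1$, the output $X$ has law $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$. In particular, the MED has an exact sampler with acceptance probability $1$.
\end{thm}

\begin{proof}
The variables $W$, $Z$, $E$ are independent. Replacing $E$ by $S=\sqrt{Z^{2}+2E}$, we find that $(W,Z,S)$ has density on $v^{\perp}\times\mathbb{R}\times(0,\infty)$ proportional to
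\[
e^{-a^{2}\|w\|^{2}/2}\,s\,e^{-s^{2}/2}\,\mathbf{1}\{|z|<s\}.
\]
Given $(W,S)=(w,s)$, the coordinate $\langle v,Y\rangle$ is an affine function of $Z$ with constant slope $a/c$. By \eqref{eq:inverse}, this function sends $\pm s$ to $F_{w}^{-1}(\pm s)$, so it maps $(-s,s)$ onto $\{z:|F_{w}(z)|<s\}$. Hence $(W,\langle v,Y\rangle,S)$ has density proportional to
\[
e^{-a^{2}\|w\|^{2}/2}\,s\,e^{-s^{2}/2}\,\mathbf{1}\{|F_{w}(z)|<s\}.
\]
Integrating over $s$ leaves $\exp(-(a^{2}\|w\|^{2}+F_{w}(z)^{2})/2)$. By \eqref{eq:square}, this is proportional to $f(w+zv)$.
\end{proof}

\section{Uniform efficiency of the three-piece sampler}\label{sec:power}

We now turn to the procedure of \cite{power}. Put $\psi_{0}=\tanh^{-1}\rho$ and
\[
U(\psi)=\left(\frac{d}{2}-1\right)\log\cosh\psi+\frac{d}{2}\log\cosh(\psi+\psi_{0})-u_{0},
\]
with the constant $u_{0}$ chosen so that $\min U=0$. Like $\log\cosh$, the function $U$ is smooth, strictly convex and coercive. It therefore vanishes at one point $\psi_{\star}$ and equals $1$ at two points $\psi_{-}<\psi_{\star}<\psi_{+}$. Let $\underline{U}$ be the maximum of the tangents at these three points, so that $0\leq\underline{U}\leq U$. The procedure runs as follows.
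\begin{enumerate}
\item Propose $\Psi$ from the density proportional to $e^{-\underline{U}}$ and accept it with probability $e^{\underline{U}(\Psi)-U(\Psi)}$, repeating until acceptance. Put $T=\tanh\Psi$.
\item Draw $Q$ from the Gamma law with shape $d/2$ and rate $1+\rho T$.
\item Draw $\Omega$ uniformly from the unit sphere of $v^{\perp}$, by normalising the projection of an independent standard Gaussian vector.
\item Return $X=\mu+A\sqrt{2Q}\,(Tv+\sqrt{1-T^{2}}\,\Omega)$.
\end{enumerate}

\begin{thm}[Power]\label{thm:power}
For all $d\geq2$ and $0\leq\rho<1$, this procedure returns an exact draw from $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$, and its acceptance probability $\alpha$ is at least $1-e^{-1}$. The number $N$ of proposals satisfies $\mathbf{E}[N]\leq e/(e-1)$.
\end{thm}

\begin{proof}
\emph{Exactness.} Off the axis $\mathbb{R}v$, write $y=zv+u\omega$, where $\omega$ is a unit vector in $v^{\perp}$ and $(z,u)=\sqrt{2q}\,(\tanh\psi,\sech\psi)$. Then $\mathrm{d}y=u^{d-2}\,\mathrm{d}z\,\mathrm{d}u\,\mathrm{d}\omega$ and $\mathrm{d}z\,\mathrm{d}u=\sech\psi\,\mathrm{d}q\,\mathrm{d}\psi$; for $d=2$, $\mathrm{d}\omega$ is counting measure. With
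\[
\lambda=1+\rho\tanh\psi=\frac{\cosh(\psi+\psi_{0})}{\cosh\psi\cosh\psi_{0}},
\]
we obtain
\begin{align*}
f(y)\,\mathrm{d}y
&\propto q^{d/2-1}e^{-\lambda q}(\sech\psi)^{d-1}\,\mathrm{d}\psi\,\mathrm{d}q\,\mathrm{d}\omega\\
&\propto\bigl(e^{-U(\psi)}\,\mathrm{d}\psi\bigr)\bigl(\lambda^{d/2}q^{d/2-1}e^{-\lambda q}\,\mathrm{d}q\bigr)\,\mathrm{d}\omega.
\end{align*}
Up to constants, these three factors are the laws drawn in steps (1)--(3).

\emph{Efficiency.} Let $L(h)$ and $\underline{L}(h)$ be the lengths of the slices $\{U<h\}$ and $\{\underline{U}<h\}$, for $h>0$, and let $E\sim\mathsf{Exp}(1)$. As $e^{-t}=\mathbf{P}(t<E)$ for $t\geq0$, Fubini's theorem gives
\[
\alpha=\frac{\int e^{-U}}{\int e^{-\underline{U}}}=\frac{\mathbf{E}[L(E)]}{\mathbf{E}[\underline{L}(E)]}.
\]
The slice $\{\underline{U}<h\}$ is the interval around $\psi_{\star}$ with endpoints $\psi_{\pm}+(h-1)/U'(\psi_{\pm})$. So $\underline{L}$ is affine, and the denominator equals $\underline{L}(1)=L(1)$. By convexity, shrinking $\{U<1\}$ towards $\psi_{\star}$ by the factor $\min(h,1)$ puts it inside $\{U<h\}$. So $L(h)\geq\min(h,1)L(1)$, and
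\[
\alpha\geq\mathbf{E}[\min(E,1)]=1-e^{-1}.
\]
Finally, $N$ is geometric with mean $1/\alpha$.
\end{proof}

\section{Comments and attributions}

\begin{enumerate}
\item The sampler of Section~\ref{sec:direct} has no loop, branch or root-finding step, and it takes $O(d)$ operations apart from the affine map. Its proof does not use the value of $C_{d}(\rho)$, and in fact computes it. The density of $W$ contributes a factor $a^{d-1}$ and the stretch contributes $c/a$, so $C_{d}(\rho)=c\,a^{d-2}$, in agreement with \cite{arbel}.

\item The tools behind Theorem~\ref{thm:direct} are old. Viewing a Gaussian variable as a uniform point of a random slice is standard, and underlies, for example, Wilson's layered multishift coupler \cite{wilson}. Univariate densities $2g(\Pi^{-1}(x))$, with $g$ symmetric and $\Pi(s)-\Pi(-s)=s$, are the transformation-of-scale densities of Jones \cite{jones}, who gives a Khintchine-type theorem for them. The slice argument is a representation of that kind. Identity \eqref{eq:square} is a homogeneous form of the usual rewriting of the Poisson kernel; see \cite[equation (2)]{sh}. Our contribution is to notice that the MED is Gaussian across its axis and, conditionally and up to scale, of Jones's form along it. We have not seen the resulting formula elsewhere.

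\item In Section~\ref{sec:power}, the procedure and its coordinates are Power's, and the envelope and the constant $1-e^{-1}$ are Devroye's. We have merged the two changes of variables of \cite{power} into one, and replaced the appeal to \cite{devroye} by the standard convexity comparison, expressed through lengths of slices.
\end{enumerate}

\end{document}
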